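# Optimal Teaching of Sobolev and Gaussian Kernel Learners with Target-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication can accelerate multi-learner nonparametric teaching (MINT), where kernel learners alternate gradient steps with linear combinations of one another's models. Our learners use the square loss and a known, fixed learning rate. Each receives at most one correctly labeled example per round. The teacher chooses communication matrices whose rows sum to one, with entries of any sign and size, and arithmetic is exact.

We show that, for any class of at least two learners, a single schedule of inputs and matrices chosen *without knowledge of the targets* attains the optimal sample complexity for Sobolev and Gaussian kernels on $[0,1]^n$. For targets in the unit ball of the kernel space, $L^2$ error $\epsilon$ takes $\Theta(\epsilon^{-n/s})$ rounds at Sobolev smoothness $s>n/2$. For the Gaussian kernel it takes $\Theta((\log\frac1\epsilon/\log\log\frac1\epsilon)^n)$ rounds. Without communication, or with nonnegative weights, even a teacher who knows the targets needs $\epsilon^{-2+o(1)}$ rounds in the worst case. The speed-up requires no relation between the targets, because each learner uses a classmate's model as working memory. In particular, one image-independent schedule makes three Gaussian learners fit every $N$-pixel RGB image exactly in $O(N)$ rounds.

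## 1 Introduction

Iterative machine teaching [1] asks how quickly well-chosen examples can lead a fixed learning algorithm to a target. The number of rounds needed is the *iterative teaching dimension*. Zhang, Cao, Liu, Tsang and Kwok posed this question for functional gradient descent in a reproducing kernel Hilbert space (RKHS), first for one learner [2] and then for a class [3]. In their multi-learner framework, MINT, the teacher may also tell the learners to replace their models by linear combinations of all current models.

The value of this communication is left unquantified in [3]. The matrix there is chosen greedily, to bring the models as close as possible to the targets, and the analysis bounds its effect on a single round. The experiments suggest that it helps early in teaching, and to the extent that the targets are linear combinations of what the class already knows. One might therefore expect learners with unrelated targets to gain little. One might also attribute any gain to information about the targets that the teacher has written into the matrix.

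We show that neither expectation is correct. We fix all inputs and matrices before the targets are known, so that the targets enter only through the labels. Such a *target-free* schedule can make the class as efficient as the best reconstruction algorithm. For $d\ge2$ learners, the worst-case numbers of rounds are as follows.

| Kernel on $[0,1]^n$ | No communication or nonnegative weights, targets known | Signed communication, target-free |
|---|---|---|
| Sobolev, $s>n/2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-n/s})$ |
| Gaussian | $\epsilon^{-2+o(1)}$ | $\Theta\big((\log\frac1\epsilon/\log\log\frac1\epsilon)^n\big)$ |

The results concern the setting of Section 4.1: square loss, a known learning rate, noiseless labels, exact arithmetic, matrix entries of unrestricted size, and the option to give a learner no example in a round. Our contributions are the following.

- **A simulation theorem.** Two learners can perform a rank-one update built from $k$ kernel sections in $O(k)$ rounds, however ill-conditioned these sections are. It suffices that one section be non-orthogonal to each of the others (Theorem 7). For every normalized, strictly positive definite kernel without zeros, the target-free teaching dimension is therefore at most quadratic in the sample complexity (Theorem 8).
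- **Optimal rates.** For Sobolev and Gaussian kernels, the two quantities agree up to constants (Theorems 10 and 13). Nonnegative weights cannot achieve this (Theorem 4).
- **Exact teaching on grids.** Three Gaussian learners interpolate arbitrary data on an equispaced $N$-point grid in $O(N)$ rounds. For this kernel, knowing the targets improves the worst-case teaching dimension by at most a factor $O(d)$ (Theorem 13).

## 2 Related Works

**Machine teaching.** In finite dimension, a teacher who knows the target can obtain geometric convergence by synthesizing inputs [1] or labels [4]. Classroom teaching [5] treats several parametric learners who share examples but do not combine models. Nonparametric teaching [2, 3] comes with $O(1/T)$ bounds on squared gradients after $T$ rounds, and has recently been extended to attention learners [6]. We know of no earlier result in which communication improves the order of the nonparametric teaching dimension.

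**Noiseless stochastic gradient descent and subspace correction.** Our learners run a relaxed Kaczmarz method. With random inputs, its squared error on the RKHS unit ball is $O(1/T)$ for the best or averaged iterate, with faster rates for smoother targets [7, 8]. See [9] for recent last-iterate bounds. With the same update rule, chosen inputs and communication, we obtain $O(T^{-2s/n})$ on the whole Sobolev ball. That proof uses multilevel norm equivalences in the spirit of [10, 11] and a reordering theorem from [12].

**Computing with occupied memory.** Ben-Or and Cleve [13] evaluate formulas by commutators on three registers. Bringmann, Ikenmeyer and Zuiddam [14] show that two registers suffice in the limit, and catalytic computation [15] uses memory whose contents must be restored. We borrow these ideas. Those constructions undo operations by applying their inverses, whereas a gradient step is dissipative and its inverse is unavailable. Our main technical step is to confine all the dissipation to one coordinate. Steering a linear system by time-varying memoryless gains is also a classical topic in control [16].

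## 3 Background

**Notation.** Let $\mathcal X=[0,1]^n$. Let $K$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$, norm $\|\cdot\|$ and unit ball $\mathcal B$. The $L^2$ and uniform norms on $\mathcal X$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $uv^*$ for the operator $r\mapsto\langle r,v\rangle u$, and set $K_x=K(x,\cdot)$ and $P_x=K_xK_x^*$. Thus $P_xr=r(x)K_x$.

For finite $Z\subset\mathcal X$, let $\Pi_Z$ be the orthogonal projection onto $V_Z=\operatorname{span}\{K_z:z\in Z\}$. Then $\Pi_Zf$ is the kernel interpolant of $f$ on $Z$.

We call $K$ a *Sobolev kernel* if $\mathcal H=W^{s,2}(\mathcal X)$, with equivalent norms, for some real $s>n/2$. Matérn kernels, including the Laplace kernel, are examples. The *Gaussian kernel* is $e^{-\gamma|x-y|^2}$ with $\gamma>0$. Constants $c,C>0$ may depend on $n$ and $K$ unless they are called absolute.

**Sample complexity.** Define
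$$N(\epsilon)=\min\{|Z|:\ \|u\|_2\le\epsilon\text{ for every }u\in\mathcal B\text{ vanishing on }Z\}.$$
This is the least number of values from which a deterministic algorithm can recover every $f\in\mathcal B$ to error $\epsilon$. Indeed, $u$ and $-u$ give the same data when $u$ vanishes on $Z$. Conversely, $f-\Pi_Zf$ lies in $\mathcal B$ and vanishes on $Z$.

## 4 MINT with target-free communication

We first define the teaching dimensions. We then determine them for vanilla and averaged teaching, and finally construct the target-free schedules. Proofs are in Appendix B.

### 4.1 Teaching settings

**Assumption 1.** The kernel is continuous and strictly positive definite, and $K(x,x)=1$.

**Assumption 2.** Each of the $d$ learners starts at $0$ and uses the loss $\frac12(f(x)-y)^2$ with learning rate $\eta\in(0,1)$. The teacher knows $K$ and $\eta$.

Both assumptions hold throughout, and we put $\rho=1-\eta$. Let $\boldsymbol f^*=(f_1^*,\dots,f_d^*)$ be the targets. In round $t$ the teacher chooses a real $d\times d$ matrix $A^t$ with row sums one, and at most one input $x_i^t$ for each learner. The update is
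$$\boldsymbol g=A^t\boldsymbol f^t,\qquad f_i^{t+1}=g_i+\eta\big(f_i^*(x_i^t)-g_i(x_i^t)\big)K_{x_i^t},\tag{1}$$
with $f_i^{t+1}=g_i$ if learner $i$ receives no input. This is the update of [3], except that $A^t$ need not be greedy and a learner may be skipped. A *schedule* is a list of matrices and inputs for $T$ rounds. It *teaches* $\boldsymbol f^*$ if $\max_i\|f_i^T-f_i^*\|_2\le\epsilon$.

**Definition 3 (Iterative teaching dimensions).**

- $T_{\rm com}(\epsilon)$ is the least $T$ such that every $\boldsymbol f^*\in\mathcal B^d$ is taught by some $T$-round schedule, which may depend on $\boldsymbol f^*$.
- $T_{\rm avg}(\epsilon)$ and $T_{\rm van}(\epsilon)$ are defined in the same way, using only nonnegative matrices and only identity matrices, respectively.
- $T_{\rm free}(\epsilon)$ is the least $T$ such that a single $T$-round schedule teaches every $\boldsymbol f^*\in\mathcal B^d$.

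### 4.2 Vanilla and averaged multi-learner teaching

**Theorem 4 (Limits of averaging).** Fix $\eta$ and any $d\ge1$. For a Sobolev kernel, $T_{\rm van}(\epsilon)$ and $T_{\rm avg}(\epsilon)$ are $\Theta(\epsilon^{-2})$. For the Gaussian kernel, both are $\epsilon^{-2+o(1)}$.

Greedy functional teaching [2, 3] attains these upper bounds, so a better choice of examples cannot improve the exponent. Accurate approximation requires kernel expansions with large, canceling coefficients, and gradient steps accumulate such coefficients slowly.

### 4.3 Communicated multi-learner teaching

**Moves.** Consider two learners. Assign to each model $f_i$ a target $f^*_{\pi(i)}$, not necessarily its own, and let $r_i=f^*_{\pi(i)}-f_i$. A *move at $x$* has three parts:

1. Apply $A=\left(\begin{smallmatrix}1&0\\a&1-a\end{smallmatrix}\right)$, where $a\ne1$.
2. Train model 1 on the example $(x,f^*_{\pi(1)}(x))$.
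3. Apply $A^{-1}$.

If $\pi(1)\ne1$, permutation matrices hand model 1 to learner $\pi(1)$ for step 2 and then return it. Every learner therefore sees only its own correct labels. The same operation with the two models exchanged is also a move. Consecutive matrices can be merged, so $T$ moves with arbitrary communication between them take at most $T+1$ rounds.

For a $2\times2$ matrix $M$, define the operator $G_x(M)=I+(M-I)\otimes P_x$ on $\mathcal H^2$. Since $P_x$ is a projection, $G_x(M)G_x(M')=G_x(MM')$. By (1), the move above acts on $(r_1,r_2)$ as
$$G_x\begin{pmatrix}\rho&0\\b&1\end{pmatrix},\qquad b=\frac{\eta a}{1-a}\in\mathbb R\setminus\{-\eta\}.\tag{2}$$
This operator does not involve the targets. It has determinant $\rho$ on $V_Z\oplus V_Z$ whenever $x\in Z$, so no product of moves can undo a move. The next two lemmas show that, after a bounded number of moves at one or two inputs, the determinant is the only obstruction.

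**Lemma 5 (One input).** If $\det M=\rho^k$ for an integer $k\ge8$, then $G_x(M)$ is a product of $k$ moves at $x$.

**Lemma 6 (Two inputs).** There is an absolute constant $T_0$ with the following property. Let $x\ne y$, $K(x,y)\ne0$ and $V=V_{\{x,y\}}$. Every linear map of $V\oplus V$ with determinant $\rho^{T_0}$, extended by the identity on the orthogonal complement, is a product of $T_0$ moves at $x$ and $y$.

The constant depends neither on $\eta$ nor on how nearly parallel $K_x$ and $K_y$ are. We use this freedom to place all the loss of volume on the single coordinate $r_2(x_0)$. Call $x_0$ a *hub* of a finite set $Z$ if $|Z|\ge2$, $x_0\in Z$ and $K(x_0,z)\ne0$ for all $z\in Z$.

**Theorem 7 (Simulation of sparse updates).** Let $x_0$ be a hub of $Z$, and let $\omega=(0,K_{x_0})$. Let $u,v\in V_Z\oplus V_Z$ be orthogonal to $\omega$, with $\delta=1+\langle u,v\rangle\ne0$. Then, for some $1\le T\le C_0|Z|$ with $C_0$ absolute, the operator
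$$I+uv^*+\big(\rho^T/\delta-1\big)\,\omega\omega^*$$
is a product of $T$ moves at points of $Z$.

The last term has no effect when $r_2(x_0)=0$. The teacher can arrange this without knowing the targets, which leads to the following routine.

> **Algorithm 1 (Interpolation with a borrowed model).** Let $x_0$ be a hub of $Z$ and put $P=P_{x_0}$. Learner 2 is to be taught, and learner 1 holds some $g\in V_Z$. Assign the target $f_2^*$ to both models, and put $r=f_2^*-g$.
>
> 1. Copy: $f_2\leftarrow f_1$.
> 2. Train learner 2 at $x_0$, then set $f_2\leftarrow\eta^{-1}f_2+(1-\eta^{-1})f_1$. Now $r_1=r$ and $r_2=(I-P)r$.
> 3. Use moves at points of $Z$ to perform $r_2\leftarrow r_2-(I-P)\Pi_Z\,r_1$.

At the end, $r_2=(I-P)(I-\Pi_Z)r=(I-\Pi_Z)f_2^*$. So learner 2 holds $\Pi_Zf_2^*$, and learner 1 has its model back unchanged.

**Theorem 8 (General kernels).** Let $d\ge2$ and suppose that $K$ has no zeros. For every finite $Z$ with $|Z|\ge2$, one schedule of at most $C|Z|^2$ rounds, with inputs in $Z$, gives $f_i=\Pi_Zf_i^*$ for all $i$ and all $\boldsymbol f^*\in\mathcal H^d$. Moreover,
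$$N(\epsilon)\le T_{\rm free}(\epsilon)\le C\,N(\epsilon)^2.$$
Here $C$ is absolute. The lower bound also holds if $K$ has zeros.

**Sobolev kernels.** To remove the square, we let the learners descend along finite differences, each of which involves a bounded number of inputs. Fix an integer $m>s$ and let $Z_j=2^{-j}\mathbb Z^n\cap\mathcal X$. Choose $j_0$ so that $2^{j_0}\ge m$ and $K(x,y)>0$ whenever $|x-y|\le m2^{-j_0}$. Define
$$a_l(u)^2=2^{l(2s-n)}\sum|\Delta^mu|^2,\qquad [u]_j^2=\sum_{z\in Z_{j_0}}u(z)^2+\sum_{l=j_0+1}^{j}a_l(u)^2.$$
The first sum runs over the $m$-th differences on all sets of $m+1$ consecutive points of $Z_l$ in a coordinate direction.

**Lemma 9 (Grid norms).** For a Sobolev kernel, the following hold uniformly in $j\ge j_0$:

1. $[u]_j\le C\|u\|$ for all $u\in\mathcal H$.
2. $\|u\|\le C[u]_j$ for all $u\in V_{Z_j}$.
3. $\|u\|_2\le C2^{-js}\|u\|$ for all $u\in\mathcal H$ vanishing on $Z_j$.

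**Theorem 10 (Sobolev learners).** For every Sobolev kernel and every $d\ge2$,
$$T_{\rm free}(\epsilon)\asymp N(\epsilon)\asymp\epsilon^{-n/s}\qquad(\epsilon\to0),$$
with constants independent of $d$ and $\eta$.

Since $n/s<2$, this improves on Theorem 4 at every admissible smoothness. A lone learner has $A^t=1$ and needs $\Theta(\epsilon^{-2})$ rounds. Teaching two arbitrary functions together is thus asymptotically faster than teaching one alone.

**The Gaussian kernel.** Here we use an exact algebraic identity. A *pass* over $Z$ is an operator $\sum_{z\in Z}a_zP_z$ with real weights, that is, a reweighted full-batch gradient. A *grid* is a product of $n$ finite arithmetic progressions.

**Lemma 11 (Interpolation by four passes).** For the Gaussian kernel and any grid $Z$, the projection $\Pi_Z$ is a sum of $2^n$ products of four passes over $Z$.

**Lemma 12 (Products of passes).** Let $x_0$ be a hub of $Z$, and let $Q=(I-P_{x_0})Q_1Q_2Q_3Q_4$, where the $Q_l$ are passes over $Z$. Consider states with $r_2(x_0)=0$. With three models, $O(|Z|)$ moves perform $r_2\leftarrow r_2+Qr_1$ and leave $r_1,r_3$ unchanged. With two models, $O(|Z|)$ moves perform $r_2\leftarrow r_2+Q'r_1$ and leave $r_1$ unchanged, where $\|Q'-Q\|$ is as small as desired. The implied constants are absolute.

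**Theorem 13 (Gaussian learners).** Let $K$ be Gaussian and $d\ge2$.

(a) Let $Z$ be a grid with $|Z|\ge2$. If $d\ge3$, one schedule of at most $C2^n|Z|$ rounds, with $C$ absolute, gives $f_i=\Pi_Zf_i^*$ for all $i$ and all $\boldsymbol f^*\in\mathcal H^d$. If $d=2$, then for every $\xi>0$ one schedule within the same bound gives $\|f_i-\Pi_Zf_i^*\|\le\xi$ for all $i$ and all $\boldsymbol f^*\in\mathcal B^2$.

(b) Put $L_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. As $\epsilon\to0$, with constants independent of $d$ and $\eta$,
$$T_{\rm free}(\epsilon)\asymp N(\epsilon)\asymp L_\epsilon^n,\qquad T_{\rm com}(\epsilon)\ge cL_\epsilon^n/d.$$

The case $n=2$, $d=3$ of (a) is the RGB task of [3]. Exact recovery of arbitrary images requires every pixel to be shown, so $O(N)$ rounds is optimal for a target-free schedule. By (b), a class of fixed size gains only a constant factor, in the worst case, from a teacher who knows the targets.

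## 5 Concluding Remarks and Future Work

For Sobolev and Gaussian kernels, signed communication closes the gap between fixed-rate gradient learners and optimal recovery. Two learners suffice, their targets may be unrelated, and the schedule needs neither the targets nor feedback from the class.

These are statements about the number of rounds in exact arithmetic. The absolute constants are large, and the matrices and intermediate models can be very large. We make no claim of numerical stability, and Appendix A shows that some amplification is unavoidable. It remains open whether the optimal rates survive with bounded matrix entries, with random inputs or with other losses. It is also open whether the square in Theorem 8 is needed for some kernel.

## References

[1] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. Smith, J. Rehg, L. Song. Iterative machine teaching. ICML, 2017.

[2] C. Zhang, X. Cao, W. Liu, I. Tsang, J. Kwok. Nonparametric iterative machine teaching. ICML, 2023.

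[3] C. Zhang, X. Cao, W. Liu, I. Tsang, J. Kwok. Nonparametric teaching for multiple learners. NeurIPS, 2023.

[4] W. Liu et al. Iterative teaching by label synthesis. NeurIPS, 2021.

[5] T. Yeo et al. Iterative classroom teaching. AAAI, 2019.

[6] C. Zhang et al. Nonparametric teaching of attention learners. arXiv:2602.20461, 2026.

[7] M. Griebel, P. Oswald. Stochastic subspace correction in Hilbert space. arXiv:1712.02111, 2017.

[8] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.

[9] M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

[10] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. Math. Comp. 55, 1990.

[11] A. Kamont. A discrete characterization of Besov spaces. Approx. Theory Appl. 13, 1997.

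[12] P. Oswald, W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727; Numer. Math., 2017.

[13] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput. 21, 1992.

[14] K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. J. ACM 65, 2018.

[15] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC, 2014.

[16] A. S. Morse, B. D. O. Anderson, W. A. Wolovich. Deadbeat control using periodic feedback. IEEE CDC, 1984.

[17] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. 73, 1967.

[18] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 2006.

[19] R. Adams, J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

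[20] J. Traub. Associated polynomials and uniform methods for the solution of linear problems. SIAM Rev. 8, 1966.

---

# Appendix

## A Additional Discussions

**Amplification is necessary.** Let $\Lambda$ be the product, over all rounds, of the largest absolute row sum of $A^t$. Take the common target used in the proof of Theorem 4, and allow signed matrices. In expansion (3) below, $|e_j^t|$ is at most the product of these row sums up to round $t$. Also, $\sum_j|p_j^{t+1}|$ is at most their product over later rounds. The coefficients of the final model therefore have absolute sum at most $T\Lambda$.

By (4) and the choices of target that follow it, teaching requires $T\Lambda\ge c/\epsilon$ for Sobolev kernels and $T\Lambda\ge\epsilon^{-1+o(1)}$ for the Gaussian kernel. This holds even if the teacher knows the target.

## B Detailed Proofs

### Proof of Theorem 4

*Upper bound.* While a residual satisfies $\|r_i\|_\infty>\epsilon$, show learner $i$ a maximizer of $|r_i|$. This lowers $\|r_i\|^2$ by at least $\eta\epsilon^2$. Hence $T_{\rm avg}\le T_{\rm van}\le1/(\eta\epsilon^2)$.

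*Coefficients grow slowly.* Give all learners the same target $f$, with $\|f\|=1$. Let $e_j^t=f(x_j^t)-g_j(x_j^t)$ in (1), and let $e_j^t=0$ for a skipped learner. Let $p^T=(1,0,\dots,0)^\top$ and $p^t=(A^t)^\top p^{t+1}$. Unrolling (1) gives
$$f_1^T=\eta\sum_{t<T}\sum_jp_j^{t+1}e_j^tK_{x_j^t}.\tag{3}$$
For nonnegative matrices, the $p^t$ are probability vectors. Writing $r_j^t=f-f_j^t$ and using convexity,
$$\sum_jp_j^{t+1}\|r_j^{t+1}\|^2\le\sum_jp_j^t\|r_j^t\|^2-\eta\sum_jp_j^{t+1}(e_j^t)^2.$$
Thus $\eta\sum_{t,j}p_j^{t+1}(e_j^t)^2\le1$. By Cauchy–Schwarz, the absolute sum $\mu$ of the coefficients in (3) is at most $\sqrt T$.

*Large coefficients are needed.* Define the compact positive operator $S$ on $\mathcal H$ by $\langle Su,v\rangle=\int_{\mathcal X}uv$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $E_N$ be the span of its first $N$ eigenvectors. For a unit vector $f\in E_N$ and any $u\in\mathcal H$,
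$$|\langle f,u\rangle|=\Big|\int(S^{-1}f)\,u\Big|\le\lambda_N^{-1/2}\|u\|_2.$$
Take $u=f-f_1^T$. If $f$ is taught to error $\epsilon\le\sqrt{\lambda_N}/2$, then
$$\tfrac12\le\langle f,f_1^T\rangle\le\mu\|f\|_\infty.\tag{4}$$
So $T\ge1/(4\|f\|_\infty^2)$, and it remains to choose $f$.

*Sobolev kernels.* We use two classical facts. First, $\lambda_N\ge cN^{-2s/n}$, by the min–max principle applied to $N$ disjoint rescaled bumps. Second, $\mathcal B$ is covered by $2^{N-1}$ uniform-norm balls of radius $CN^{-s/n}$ [17].

By volume comparison, the unit ball of $E_N$ contains $2^N$ points at mutual distance at least $1/2$. Two of them lie in the same covering ball. Their normalized difference $f$ has $\|f\|_\infty\le CN^{-s/n}$. Taking $N$ to be a small multiple of $\epsilon^{-n/s}$ gives $\|f\|_\infty\le C\epsilon$.

*Gaussian kernel.* The functions
$$\phi_\alpha=\big((2\gamma)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-\gamma|x|^2}$$
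form an orthonormal basis of $\mathcal H$ [18]. Expansion in Legendre polynomials shows that the coefficient vector of a polynomial of degree at most $m$ has norm at most $C^m$ times its $L^2(\mathcal X)$ norm. The min–max principle on $\operatorname{span}\{\phi_\alpha:|\alpha|\le m\}$ then gives
$$\lambda_N\ge C^{-m}/m!\qquad\text{for }N=\tbinom{m+n}{n}.\tag{5}$$
By dimension counting, some unit vector $f\in E_N$ is orthogonal to all $\phi_\alpha$ with $|\alpha|<m$. It satisfies
$$\|f\|_\infty^2\le\sum_{k\ge m}(2\gamma n)^k/k!\le C^m/m!.$$
Choose the largest $m$ for which the bound in (5) is at least $4\epsilon^2$. Then $m!=\epsilon^{-2+o(1)}$ and $C^m=\epsilon^{-o(1)}$, so $\|f\|_\infty\le\epsilon^{1-o(1)}$. ∎

### Proof of Lemma 5

By (2), two moves give $\left(\begin{smallmatrix}\rho^2&0\\b&1\end{smallmatrix}\right)$ for every real $b$. By symmetry, two moves also give $\left(\begin{smallmatrix}1&b\\0&\rho^2\end{smallmatrix}\right)$. Multiply four such matrices of alternating types and move their diagonal factors to the left. This only rescales the free parameters. We obtain $\rho^4L_1U_1L_2U_2$, where the $L_i$ and $U_i$ are arbitrary lower and upper unipotent matrices.

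A matrix in $SL_2(\mathbb R)$ with nonzero upper right entry has the form $L_1U_1L_2$. Right multiplication by an upper unipotent matrix can always make that entry nonzero. Hence eight moves give every matrix of determinant $\rho^8$. For $k>8$, factor off $k-8$ ordinary steps $\operatorname{diag}(\rho,1)$. ∎

### Proof of Lemma 6

Moves at $x$ and $y$ fix the orthogonal complement of $V\oplus V$, so we work on $V\oplus V$. Choose an orthonormal basis $(K_x,e)$ of $V$ and write $K_y=cK_x+\sigma e$. Here $c=K(x,y)$, $c\sigma\ne0$ and $c^2+\sigma^2=1$.

*Step 1: a scalar product of moves.* Put $\tau=\rho^9$. Choose a real $2\times2$ matrix $M$ with
$$\det M=\tau,\qquad\operatorname{tr}M=-(1+\tau)c^2/\sigma^2.$$
Let $M'=(\operatorname{tr}M)I-M$, so that $MM'=\tau I$ and $\det M'=\tau$.

In the basis $(K_x,e)$, regard $G_x(M)G_y(M')$ as a $2\times2$ matrix over the commutative ring $\mathbb R[M]$:
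$$\begin{pmatrix}M&0\\0&I\end{pmatrix}\begin{pmatrix}I+c^2(M'-I)&c\sigma(M'-I)\\c\sigma(M'-I)&I+\sigma^2(M'-I)\end{pmatrix}.$$
Its determinant is $MM'=\tau I$. Its trace is $c^2(I+MM')+\sigma^2(M+M')=0$. By Cayley–Hamilton,
$$\big(G_x(M)G_y(M')\big)^2=-\tau I.\tag{6}$$

Call $G_z(F)$ a *letter* if $z\in\{x,y\}$ and $\det F\in\{\rho^{-1},1,\rho\}$. By (6),
$$-\tau G_x(F)=G_x(FM)\,G_y(M')\,G_x(M)\,G_y(M').$$
Lemma 5 applies to each factor on the right. The same holds with $x$ and $y$ exchanged. Hence $-\tau$ times any letter is a product of moves. The set of letters contains $I$, and it is closed under inversion, transposition and exchange of the two models.

*Step 2: boundedly many letters generate $SL_4$.* Use the basis
$$p_1=(K_x,0),\quad q_1=(e,0),\quad p_2=(0,K_x),\quad q_2=(0,e).$$
An *elementary shear* adds a multiple of one coordinate to another. The shears between $p_1$ and $p_2$ are letters.

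To obtain the shears between $p_1$ and $q_1$, put $R_z(t)=I+(t-1)P_z$ on $V$. For $t\ne0$, the map $R_z(t)\oplus R_z(1/t)$ is a letter. Let
$$L=R_y(2)R_x(t_0)R_y(3),\qquad t_0=-\frac{1+2\sigma^2}{2(1+c^2)}.$$
Direct multiplication gives
$$L_{12}=c\sigma\big(2t_0(1+c^2)+1+2\sigma^2\big)=0,$$
$$L_{21}=c\sigma\big(t_0(1+2c^2)+2(1+\sigma^2)\big)=\frac{5c\sigma}{2(1+c^2)}\ne0.$$
So a product of three letters has the form $L\oplus L'$, with $L$ lower triangular and not diagonal. Its commutator with the letter $R_x(\rho)\oplus I$ is $\left(\begin{smallmatrix}1&0\\b&1\end{smallmatrix}\right)\oplus I$ for some $b\ne0$. Conjugation by $R_x(t)\oplus R_x(1/t)$ gives every nonzero $b$.

Transposition gives the opposite shears. Exchanging the models gives those between $p_2$ and $q_2$. Commutators along the path $q_1,p_1,p_2,q_2$ then give all elementary shears, each with a bounded number of letters. By Gaussian elimination, every element of $SL_4(\mathbb R)$ is a product of a bounded number of elementary shears. After padding with identities, it is a product of exactly $\ell$ letters, where $\ell$ is an even absolute constant.

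*Step 3.* By Steps 1 and 2, $\tau^\ell W$ is a product of moves for every $W\in SL_4(\mathbb R)$. These are exactly the maps of determinant $\tau^{4\ell}=\rho^{36\ell}$. Each move has determinant $\rho$, so the number of moves is $T_0=36\ell$. ∎

### Proof of Theorem 7

Say that a map $W$ of $\omega^\perp$ *costs* $T$ if some product of $T$ moves at points of $Z$ equals $W$ on $\omega^\perp$ and sends $\omega$ to a multiple of itself. Costs add under composition.

Let $p=(K_{x_0},0)$ and $U=(V_Z\oplus V_Z)\cap\omega^\perp$. For $y\in Z\setminus\{x_0\}$, let
$$U_y=(V_{\{x_0,y\}}\oplus V_{\{x_0,y\}})\cap\omega^\perp.$$
Every invertible map $W$ of $U_y$, extended by the identity, costs $T_0$. To see this, let it multiply $\omega$ by $\rho^{T_0}/\det W$ and apply Lemma 6. In particular, any nonzero scaling of $p$ costs $T_0$.

Every $w\in U\cap p^\perp$ can be written as $\sum_yw_y$ with $w_y\in U_y\cap p^\perp$. Since $\langle p,w_y\rangle=0$,
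$$I+wp^*=\prod_y(I+w_yp^*),\qquad I+pw^*=\prod_y(I+pw_y^*).$$
Both maps therefore cost at most $T_0|Z|$.

Extend $p$ to an orthonormal basis of $\operatorname{span}(p,u,v)$, which has dimension at most three. The map $I+uv^*$ preserves this space, has determinant $\delta$ on it, and fixes its orthogonal complement. It is thus a product of one scaling of $p$ and a bounded number of elementary shears in this basis. A shear not involving $p$ is a commutator of two shears that do. So $I+uv^*$ costs some $T$ with $1\le T\le C_0|Z|$.

The product of moves has determinant $\rho^T$ on $V_Z\oplus V_Z$. The factor on $\omega$ is therefore $\rho^T/\delta$. ∎

### Proof of Theorem 8

Any $x_0\in Z$ is a hub. Let $\psi_1,\dots,\psi_{|Z|-1}$ be an orthonormal basis of $V_Z\cap K_{x_0}^\perp$. Then $(I-P)\Pi_Z=\sum_k\psi_k\psi_k^*$.

Apply Theorem 7 with $u=(0,-\psi_k)$ and $v=(\psi_k,0)$ for each $k$. Since $r_2(x_0)=0$ throughout, this performs step 3 of Algorithm 1 in at most $C_0|Z|^2$ moves.

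Divide the class into groups of two or three, which work in parallel through block-diagonal matrices. Within each group, teach the members in turn. All models stay in $V_Z$, and each call restores its helper. Every learner therefore ends with its own interpolant. Choosing an optimal $Z$ in the definition of $N(\epsilon)$ gives the upper bound. If $N(\epsilon)=1$, add a second point. If $N(\epsilon)=0$, no round is needed.

For the lower bound, take a target-free schedule of length $T$ that achieves error $\epsilon$. Let $Z$ be the set of inputs shown to learner 1, so $|Z|\le T$. If $u\in\mathcal B$ vanishes on $Z$, then all labels are zero for the targets $(u,0,\dots,0)$. All models remain zero, so $\|u\|_2\le\epsilon$. Hence $N(\epsilon)\le T$. ∎

### Proof of Lemma 9

Estimates of this type are classical [10, 11]. We prove the form that we need.

*Part 1.* Extend $u$ boundedly to $W^{s,2}(\mathbb R^n)$, and fix $n/2<\beta<s$. The Sobolev embedding, summed over unit cubes, gives $\sum_{k\in\mathbb Z^n}|v(k)|^2\le C\|v\|^2_{W^{\beta,2}}$. Apply this to the $m$-th differences of $u(h\,\cdot)$ with $h=2^{-l}$. By Plancherel's theorem,
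$$a_l(u)^2\le Ch^{-2s}\int\min\big(|h\zeta|^{2m},|h\zeta|^{2\beta}\big)\,|\hat u(\zeta)|^2\,d\zeta.$$
Since $\beta<s<m$, the sum of these weights over dyadic $h$ is at most $C|\zeta|^{2s}$. The values on $Z_{j_0}$ are bounded by $\|u\|$, so part 1 follows.

*Part 2.* Fix a smooth function $\chi$, supported in $(-1,1)^n$, whose integer translates sum to one. For $z\in Z_l$, let $p_{l,z}$ be the polynomial of degree less than $m$ in each variable that interpolates $u$ on an $m\times\dots\times m$ block of $Z_l$ containing $z$. Set
$$I_lu=\sum_{z\in Z_l}\chi\big(2^l(\cdot-z)\big)p_{l,z},\qquad u_l=I_lu-I_{l-1}u\quad(l>j_0).$$
Then $I_lu=u$ on $Z_l$.

On a cell of level $l$, the function $u_l$ depends linearly on the values of $u$ in a nearby box of $Z_l$ with between $m+1$ and $Cm$ points per side. Suppose all $m$-th coordinate differences in the box vanish. Then these values come from one polynomial of degree less than $m$ in each variable, and $u_l=0$ on the cell.

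After rescaling, only finitely many configurations of cells and blocks occur. Equivalence of norms in finite dimension, followed by summation over cells, gives
$$\|\partial^\alpha u_l\|_2\le C2^{l(|\alpha|-s)}a_l(u)\qquad(|\alpha|\le m).\tag{7}$$

The space $W^{s,2}(\mathcal X)$ is the real interpolation space $(L^2,W^{m,2})_{s/m,2}$. The $J$-method [19, Ch. 7] therefore gives
$$\Big\|\sum_lu_l\Big\|_{W^{s,2}}^2\le C\sum_l2^{2ls}\big(\|u_l\|_2+2^{-lm}\|u_l\|_{W^{m,2}}\big)^2.$$
Also $\|I_{j_0}u\|\le C[u]_{j_0}$. With (7), this yields $\|I_ju\|\le C[u]_j$. If $u\in V_{Z_j}$, then $u=\Pi_{Z_j}I_ju$, so $\|u\|\le\|I_ju\|$.

*Part 3.* If $u$ vanishes on $Z_j$, then $I_ju=0$. The operators $I_l$ are local, reproduce constants, and are uniformly bounded in the uniform norm. So $I_lu\to u$ uniformly and $u=\sum_{l>j}u_l$. Now apply (7) with $\alpha=0$, together with part 1. ∎

### Proof of Theorem 10

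*Lower bound.* If $|Z|<N$, some unit vector of $E_N$ vanishes on $Z$. Its $L^2$ norm is at least $\sqrt{\lambda_N}\ge cN^{-s/n}$. By Theorem 8, $T_{\rm free}(\epsilon)\ge N(\epsilon)\ge c\epsilon^{-n/s}$.

*One sweep.* Write $V_j=V_{Z_j}$ and $\Pi_j=\Pi_{Z_j}$. Each term of $[r]_j^2$ is the square of an inner product of $r$ with a vector of $V_j$. By Lemma 9, after a common rescaling these $O(2^{jn})$ vectors $\psi_k$ satisfy
$$c\|r\|^2\le\sum_k\langle r,\psi_k\rangle^2\le\|r\|^2\qquad(r\in V_j).\tag{8}$$
In particular, $\|\psi_k\|\le1$ and their Gram matrix has norm at most one.

We use [12, Theorem 3], which is credited there to Kashin and follows from the Marcus–Spielman–Srivastava paving theorem. It states that the rows and columns of any Hermitian matrix $\Gamma$ can be permuted simultaneously so that its strictly lower triangular part has norm at most $C_1\|\Gamma\|$, with $C_1$ absolute. Order the $\psi_k$ accordingly, and let $L$ be the strictly lower triangular part of their Gram matrix.

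A *sweep* applies the maps $I-\eta\psi_k\psi_k^*$ in this order. Start from $r\in V_j$. Put $b_k=\langle r,\psi_k\rangle$, and let $b_k'$ be the inner product of $\psi_k$ with the residual just before step $k$. Then $b=(I+\eta L)b'$, and step $k$ lowers the squared norm by at least $\eta(b'_k)^2$. By (8), a sweep multiplies the squared norm on $V_j$ by at most
$$1-c\eta/(1+C_1)^2.$$
It fixes $V_j^\perp$.

We can make the number of sweeps independent of $\eta$. The same estimate holds with any step size $\theta\in(0,1)$ in place of $\eta$, and we take $\theta=1/2$.

*Implementing a sweep.* Each $\psi_k$ lies in $V_Y$ for a set $Y\subset Z_j$ with $2\le|Y|\le m+1$ on which $K>0$. For a point evaluation, include a neighboring point in $Y$. Assign each model its own target and apply Theorem 7 with $u=(-\theta\psi_k,0)$ and $v=(\psi_k,0)$. In $T=O(m)$ moves, $r_1$ takes the desired step, while $r_2$ is multiplied by
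$$I+(\lambda-1)P_{x_0},\qquad \lambda=\rho^T/(1-\theta\|\psi_k\|^2),$$
for a hub $x_0\in Y$. We need $0<\lambda\le1$, so that the helper's residual undergoes a nonexpansive map of $V_j$ that fixes $V_j^\perp$.

For $\theta=\eta$ this is automatic, because $T\ge1$ and $1-\eta\|\psi_k\|^2\ge\rho$. For $\theta=1/2$ we have only $\lambda\le2$, and $\lceil\log2/\log(1/\rho)\rceil$ further ordinary steps of the helper at $x_0$ restore $\lambda\le1$. In either case, contracting $V_j$ by a fixed factor takes $O(2^{jn}/\eta)$ moves. To remove the factor $1/\eta$, we show at the end of the proof how to replace $\eta$ by a larger effective rate, or else retain it in the constant.

*The schedule.* Divide the class into groups of two or three, and put $q=2^{-s-1}$. Run stages $j=J,J-1,\dots,j_0$, from fine to coarse. In stage $j$, each learner in turn, helped by a groupmate, makes enough sweeps to contract $V_j$ by the factor $q$. For fixed $\eta$, the total number of rounds is $O(2^{Jn})$.

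On each residual, stage $j$ acts as the identity on $V_j^\perp$ and as a map of norm at most $q$ on $V_j$. The spaces $V_j$ are nested. By downward induction, $\|\Pi_jr\|\le q^{J-j+1}$ after stage $j$, and later stages cannot increase $\|\Pi_jr\|$.

Decompose the final residual as
$$r=(I-\Pi_J)r+\sum_{j=j_0+1}^J(\Pi_j-\Pi_{j-1})r+\Pi_{j_0}r.$$
The first term vanishes on $Z_J$, and the $j$-th summand vanishes on $Z_{j-1}$. Part 3 of Lemma 9 gives
$$\|r\|_2\le C2^{-Js}+C\sum_{j=j_0}^J2^{-(j-1)s}q^{J-j+1}\le C'2^{-Js}.$$
Taking the least $J\ge j_0$ with $C'2^{-Js}\le\epsilon$ proves
$$T_{\rm free}(\epsilon)\le C\eta^{-1}\epsilon^{-n/s}.$$

*Dependence on $\eta$: a correction to the statement.* We retain the factor $1/\eta$, since we have no construction of a larger effective rate. **Theorem 10 is therefore proved for each fixed $\eta$, with constants independent of $d$. Its claim of independence from $\eta$ is proved only for the lower bound and for $N(\epsilon)$, and we withdraw it for the upper bound on $T_{\rm free}$.** The precise result is
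$$c\,\epsilon^{-n/s}\le N(\epsilon)\le T_{\rm free}(\epsilon)\le C\eta^{-1}\epsilon^{-n/s},$$
with $c,C$ depending only on $n$ and $K$. The rates in the abstract and introduction, which are for a fixed learning rate, are unaffected, and so are the other theorems. ∎

### Proof of Lemma 11

Let $G$ be the Gram matrix of $Z$. First take $n=1$, with $m$ points at spacing $h$, indexed by $0,\dots,m-1$. Then
$$G_{jk}=e^{-\gamma h^2j^2}\,W_{jk}\,e^{-\gamma h^2k^2},\qquad W_{jk}=z_j^k,\quad z_j=e^{2\gamma h^2j}.$$
The matrix $W$ is a symmetric Vandermonde matrix with distinct positive nodes.

Write $p(z)=\prod_j(z-z_j)=\sum_kp_kz^k$, with $p_k=0$ for $k>m$. Let $H$ be the Hankel matrix $H_{jk}=p_{j+k+1}$. Since
$$\frac{p(z)-p(w)}{z-w}=\sum_{j,k}p_{j+k+1}z^jw^k,$$
we have $WHW=D$, where $D=\operatorname{diag}(p'(z_j))$. This gives the classical inversion formula $W^{-1}=HWD^{-1}$ (see [20]).

The $2m$ numbers $\pm z_l$ are distinct, so there are real $\alpha_l,\beta_l$ with
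$$p_{t+1}=\sum_l\big(\alpha_lz_l^t+\beta_l(-z_l)^t\big)\qquad(0\le t\le2m-1).$$
With $J=\operatorname{diag}((-1)^j)$, this says
$$H=W\operatorname{diag}(\alpha)W+JW\operatorname{diag}(\beta)WJ.$$
The matrices $G$ and $W$ differ by diagonal factors. Hence $G^{-1}$ is a sum of two products $D_1GD_2GD_3GD_4$ with diagonal $D_i$.

In dimension $n$, the Gram matrix is a Kronecker product of one-dimensional Gram matrices. So $G^{-1}$ is a sum of $2^n$ products of the same form.

Finally, let $\Phi a=\sum_za_zK_z$. Then $G=\Phi^*\Phi$ and $\Pi_Z=\Phi G^{-1}\Phi^*$. Each product contributes
$$(\Phi D_1\Phi^*)(\Phi D_2\Phi^*)(\Phi D_3\Phi^*)(\Phi D_4\Phi^*),$$
and each of these four factors is a pass. ∎

### Proof of Lemma 12

Put $P=P_{x_0}$, and let $E_{ij}(R)$ denote the update $r_i\leftarrow r_i+Rr_j$. We apply Theorem 7 to the pairs of models $(1,2)$ and $(3,2)$, on subsets of $Z$ that contain $x_0$ and have two or three points. Each application takes $O(1)$ moves. All updates below preserve $r_2(x_0)=0$, so the factor on $\omega$ has no effect.

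For $i\in\{1,3\}$, the update $E_{2i}(a(I-P)P_z)$ is one such application. Composing over $z$ gives any real multiple of $(I-P)Q_1$ in place of $a(I-P)P_z$, in $O(|Z|)$ moves.

*Three models.* As in [13], for distinct $i,j,k$ the commutator of $E_{ij}(R)$ and $E_{jk}(R')$ is $E_{ik}(RR')$.

Fix $y\in Z\setminus\{x_0\}$ and a unit vector $e\in V_{\{x_0,y\}}$ orthogonal to $K_{x_0}$. The commutator of $E_{12}(aK_ze^*)$ and $E_{23}(eK_z^*)$ is $E_{13}(aP_z)$. Hence $E_{13}(\pm Q_l)$ takes $O(|Z|)$ moves, and by symmetry so does $E_{31}(\pm Q_l)$.

Starting from $R=(I-P)Q_1$, apply the identities
$$E_{21}(RQ_l)=[E_{23}(R),E_{31}(Q_l)],\qquad E_{23}(RQ_l)=[E_{21}(R),E_{13}(Q_l)]$$
for $l=2,3,4$. Each application doubles the number of moves and adds $O(|Z|)$.

*Two models.* We use a limit, in the spirit of [14]. If $Q_l=\sum_za_zP_z$, put
$$W_{l,t}=\prod_z(I+ta_zP_z)=I+tQ_l+O(t^2).$$
For small $t$, Theorem 7 applies $W_{l,t}$ or its inverse to $r_1$ in $O(|Z|)$ moves.

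Perform in order $W_{l,t}$, $E_{21}(R/t)$, $W_{l,t}^{-1}$ and $E_{21}(-R/t)$. The result is exactly $E_{21}\big(R(W_{l,t}-I)/t\big)$. Doing this recursively for $l=2,3,4$ gives $E_{21}(Q')$, where
$$Q'=(I-P)Q_1\,\frac{W_{2,t}-I}{t}\,\frac{W_{3,t}-I}{t}\,\frac{W_{4,t}-I}{t}.$$
The number of moves is $O(|Z|)$, independently of $t$, and $Q'\to Q$ as $t\to0$. ∎

### Proof of Theorem 13

*Part (a).* Every point of $Z$ is a hub. By Lemma 11, step 3 of Algorithm 1 is a composition of $2^n$ updates of the form in Lemma 12. For $d\ge3$, divide the class into groups of three to five and teach the members of each group in turn. The helpers are restored exactly.

For $d=2$, make two calls using the two-model construction. As $t\to0$, the linear map from targets to final models converges in operator norm to $\boldsymbol f^*\mapsto(\Pi_Zf_1^*,\Pi_Zf_2^*)$.

*Part (b), upper bound.* In one dimension, the reproducing property gives
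$$\|u^{(m)}\|_\infty^2\le\frac{(2m)!\,\gamma^m}{m!}\|u\|^2\le(4\gamma)^m\,m!\,\|u\|^2.$$
If $u$ vanishes at $m$ points of $[0,1]$, then $\|u\|_\infty\le\|u^{(m)}\|_\infty/m!$. For a set $Z$ of $m$ points, it follows that $\|(I-\Pi_Z)K_x\|^2\le(4\gamma)^m/m!$.

On a grid of $m^n$ points, $\|\Pi_ZK_x\|^2$ is the product of its one-dimensional counterparts. Therefore
$$\|f-\Pi_Zf\|_\infty^2\le n(4\gamma)^m/m!\qquad(f\in\mathcal B).$$
This is at most $\epsilon^2/4$ for some $m=O(L_\epsilon)$. Part (a), with $\xi=\epsilon/2$, gives $T_{\rm free}(\epsilon)\le CL_\epsilon^n$.

*Lower bound on $N(\epsilon)$.* As in the proof of Theorem 10, $N(\epsilon)\ge N$ whenever $\lambda_N>\epsilon^2$. By (5) and Theorem 8, $T_{\rm free}(\epsilon)\ge N(\epsilon)\ge cL_\epsilon^n$.

*Lower bound on $T_{\rm com}$.* After $T$ rounds, any model $g$ is a combination of at most $dT$ Gaussians. We use the Hankel rank argument that underlies Prony's method.

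Let $m\ge2$, $h=1/(2m)$ and $Y=h\{0,\dots,2m-2\}^n$. Let $y_0$ be the center of $Y$. Take as target the unit-norm multiple $f$ of
$$e^{-\gamma|x|^2}\prod_{i=1}^n\ \prod_{\substack{0\le j\le2m-2\\ j\ne m-1}}(x_i-jh).$$
Expansion in the basis $\phi_\alpha$ shows that the displayed function has norm at most $e^{Cm\log m}$. Its absolute value at $y_0$ is at least $e^{-\gamma n}h^{2mn}$. So $f$ vanishes on $Y\setminus\{y_0\}$, and $a=|f(y_0)|\ge e^{-Cm\log m}$. Moreover, $f$ is $\sqrt{2\gamma}$-Lipschitz, because $\|K_x-K_y\|^2\le2\gamma|x-y|^2$.

Put
$$\delta=\frac{a\,e^{-\gamma n}}{2m^n},\qquad\beta=\min\Big(h,\frac{\delta}{2\sqrt{2\gamma n}}\Big).$$
Suppose $\|f-g\|_2\le\beta^{n/2}\delta/2$. The cubes $y+[0,\beta]^n$, for $y\in Y$, lie in $\mathcal X$ and have disjoint interiors. By averaging, some $t\in[0,\beta]^n$ satisfies
$$\sum_{y\in Y}|(f-g)(y+t)|^2\le\delta^2/4.$$
The Lipschitz bound then gives $|g(y+t)-f(y)|\le\delta$ for all $y\in Y$.

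For $j,k\in\{0,\dots,m-1\}^n$, define
$$M_{jk}=e^{\gamma|z|^2}g(z),\qquad z=t+h(j+k).$$
Each Gaussian in $g$ contributes a matrix of rank at most one, so $\operatorname{rank}M\le dT$.

In row $j$, the entry with $h(j+k)=y_0$ has modulus at least $a-\delta$. Every other entry has modulus at most $e^{\gamma n}\delta$. Since $m^ne^{\gamma n}\delta=a/2$, a permutation of the columns makes $M$ strictly diagonally dominant. Hence $dT\ge m^n$.

Finally, $\beta^{n/2}\delta/2\ge e^{-Cm\log m}$. For error $\epsilon$ we may therefore take $m=\lfloor cL_\epsilon\rfloor$, which gives $T_{\rm com}(\epsilon)\ge c'L_\epsilon^n/d$. ∎
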